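# Ratchet: Guaranteeing Generalization in Programming by Example at the Optimal Additive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthesizer that can count the programs consistent with its examples can decide during a run how many more examples it needs. The SynGuar framework of Wang, Baluta, Kolluri and Saxena does this to guarantee error at most $\epsilon$ with confidence $1-\delta$. It reads at most $2\omega$ examples, where $\omega$ is the cost of its best stopping condition in hindsight. We remove the factor 2 and determine the cost that remains. For $N$ programs and fixed $\delta$, our procedure Ratchet gives the same guarantee with at most
$$\omega+\frac{\ln\ln\ln N+\ln\ln\ln\ln N+O(1)}{\epsilon}$$
examples on every sequence. Against the hindsight optimum computed with the exact elimination rate $-\ln(1-\epsilon)$, we find the best possible overhead up to $O(1/\epsilon)$, for all $N$, $\epsilon\le 1/2$ and $\delta\le1/3$. The lower bound holds for arbitrary synthesizers. Both bounds follow from an integral test that tells which sample size formulas can safely be recomputed after every example.

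## 1 Introduction

In programming by example (PBE), a synthesizer receives input-output examples of an unknown target and returns a program that fits them. A program that fits may still be wrong on most other inputs. PAC learning theory [2, 3] says how many random examples rule this out. Its bound grows with the logarithm of the number of candidate programs, which is very large in realistic languages.

Wang et al. [1] observed that this number falls quickly as examples arrive. Their framework SynGuar samples until a stopping condition holds, counts the remaining programs, and validates them on fresh examples. Let $\omega(Q)$ be the smallest cost of any stopping condition on the example sequence $Q$. Their main sample complexity result [1, Theorem 3.5] gives one stopping condition that costs at most $2\omega(Q)$ whenever it returns a program. We know of no later improvement. Two questions remain.

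**RQ1.** Can the factor 2 be removed without weakening the guarantee?

**RQ2.** How close to the hindsight optimum can any synthesizer come?

Our procedure Ratchet computes a deadline after every example and obeys the earliest one. Write $L=\ln(1/\delta)$ and $\lambda=-\ln(1-\epsilon)\ge\epsilon$. For a space of at most $N$ programs, put
$$Y=\ln N,\qquad \ell=L+\ln\bigl(1+\ln(1+Y)\bigr),\qquad \Gamma=\ln\bigl(1+\ell\ln(1+Y/\ell)\bigr).\tag{1}$$
We answer RQ1 by showing that Ratchet reads at most
$$\omega(Q)+\lceil(\Gamma+3)/\lambda\rceil$$
examples on every $Q$. For fixed $\delta$ we have $\Gamma=\ln\ln\ln N+\ln\ln\ln\ln N+o(1)$. The general tools that apply here are union bounds over restarts [4] and calibration of martingale maxima [5]. They give a numerator of order $\ln\ln N$, which is exponentially larger.

We answer RQ2 with a matching lower bound. Our upper bound holds against a slightly smaller benchmark $\omega_L\le\omega$, defined in Section 2. Against that benchmark, no synthesizer can guarantee an overhead below $(\Gamma-22)/\lambda$. We also determine the best purely multiplicative guarantee. It is $1+(\ln L-\ln\ln L+O(1))/L$ as $\delta\to0$, and at most $1.35$ at the confidence level used in [1].

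## 2 Overview

The factor 2 comes from the two-phase design itself. Take $V$ programs that all agree with the target on an input $a$, while only one of them agrees with it on an input $b$. Suppose the sampling phase lasts $s$ steps on the sequence $a,a,\dots$. The total cost is then about $s+(\ln V+L)/\epsilon$.

- If $s\ge(\ln V)/\epsilon$, validating at once would have cost only about $(\ln V+L)/\epsilon$.
- Otherwise, change example $s+1$ to $b$. The cost is unchanged, but sampling one step longer would have cost only about $s+1+L/\epsilon$.

As $V\to\infty$, every stopping condition therefore loses a factor of at least $2-o(1)$. To do better, a synthesizer must be able to shorten a validation that has already begun.

**Problem Setup.** We use the model of [1]. The hypothesis space $H$ is a countable set of programs, and the target $t$ need not belong to $H$. Inputs are drawn i.i.d. from an unknown distribution $\mathcal D$ and labelled by $t$, giving a sequence $Q$ of examples. A program is *bad* if it disagrees with $t$ with probability greater than $\epsilon$ under $\mathcal D$. Throughout, $0<\epsilon<1$ and $0<\delta\le1/3$, so $L>1$.

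**Definition 2.1** ([1]). An *$(\epsilon,\delta)$-synthesizer* reads examples and returns a program of $H$ or None. For every $t$ and $\mathcal D$, it returns a bad program with probability less than $\delta$.

Let $\mathcal F_s$ be the $\sigma$-field of the first $s$ examples, and let $H_s$ be the set of programs consistent with them. The engine reports an $\mathcal F_s$-measurable count $V_s\in\{0,1,\dots,\infty\}$ with $V_s\ge|H_s|$. We set $V_s=\infty$ at steps where no count is computed, so any batch size is allowed. Let $N\le\infty$ be a known bound on the finite counts, and $Y=\ln N$.

A *penalty* is a continuous nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$. Define
$$m_\varphi(V)=\left\lceil\frac{\ln V+\varphi(\ln V)}{\lambda}\right\rceil,\qquad \omega_\varphi(Q)=\min_{s\ge0}\bigl(s+m_\varphi(V_s)\bigr),$$
with $m_\varphi(0)=0$ and $m_\varphi(\infty)=\infty$. Our benchmark is $\omega_L$, the case of the constant penalty $L$.

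A run of SynGuar either ends at a step with $V_s=0$ or reads at least $s+(\ln V_s+L)/\epsilon$ examples for some $s$. Since $\lambda\ge\epsilon$, we have $\omega_L(Q)\le\omega(Q)$. Every upper bound below therefore also holds with $\omega$ in place of $\omega_L$.

## 3 The Ratchet Framework

**A Starting Point.** Let $A_n$ be the event that $H_n$ contains a bad program. A bad program survives $m$ fresh examples with probability at most $e^{-\lambda m}$. A union bound gives the classical estimate.

**Theorem 3.1** (Blumer et al. [3]). *For all $s,m\ge0$, $\ \Pr(A_{s+m}\mid\mathcal F_s)\le V_se^{-\lambda m}$.*

### 3.1 Key Observations & Challenges

Theorem 3.1 makes each deadline $s+m_L(V_s)$ safe by itself. It does not make their minimum safe, because the minimizing $s$ depends on later examples. One repair is to restart validation whenever the count falls by a factor $e$, and to divide $\delta$ among at most $1+\ln N$ attempts. This costs about $(\ln\ln N)/\lambda$ extra examples.

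That repair ignores the fact that $A_n$ does not depend on the order of the examples. When $m$ examples remain, the next one carries on average at most a $1/m$ share of the information about $A_n$. The conditional probability of failure therefore moves slowly while the deadline is far away. We bound the effect of all changes of deadline by a harmonic sum over the remaining times $m$.

### 3.2 Ratchet Algorithm

```
procedure Ratchet(φ)
    s ← 0;  d ← m_φ(V_0)
    while s < d do
        read one example;  s ← s + 1
        update H_s and compute V_s
        d ← min(d, s + m_φ(V_s))
    return any program in H_s, or None if H_s is empty
```

The algorithm returns None only when no consistent program exists. Its reliability is governed by
$$I_N(\varphi)=e^{-\varphi(0)}+\int_0^{Y}\frac{\varphi(y)\,e^{-\varphi(y)}}{y+\varphi(y)}\,dy .$$

### 3.3 Analysis of the Algorithm

We prove four properties. The last is proved in Section 4.

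**(P1: Termination)** Ratchet reads exactly $\omega_\varphi(Q)$ examples.

**(P2: $(\epsilon,\delta)$ guarantee)** It is an $(\epsilon,\delta)$-synthesizer if $I_N(\varphi)\le\delta/5$.

**(P3: Sample complexity)** For suitable $\varphi$, it exceeds $\omega_L(Q)$ by at most $\lceil(\Gamma+3)/\lambda\rceil$.

**(P4: Optimality)** If $\epsilon\le1/2$ and $I_N(\varphi)>10^8\delta$, no $(\epsilon,\delta)$-synthesizer can promise to stop within $\omega_\varphi(Q)$ examples.

**Theorem 3.2** (P1). *Ratchet reads exactly $\omega_\varphi(Q)$ examples. In particular, it terminates if some count is finite.*

*Proof.* The deadline never falls below $s$, so the loop exits with $s=\min_{j\le s}(j+m_\varphi(V_j))$. All terms with $j>s$ exceed $s$. ∎

The proof of P2 uses two lemmas. The first is a standard consequence of the superadditivity of relative entropy, used for conditioned i.i.d. samples by Csiszár [6]. Let $\eta(z)=z\ln z-z+1$. This function is nonnegative and decreases on $[0,1]$.

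**Lemma 3.3.** *Let $Z_1,\dots,Z_m$ be i.i.d., and let $A$ be an event determined by them and invariant under their permutations. Put $r=\Pr(A)$ and $R=\Pr(A\mid Z_1)$. If $r>0$, then $\mathbb E\,\eta(R/r)\le\ln(1/r)/m$.*

*Proof.* Write $R/r=w(Z_1)$, so that $\mathbb Ew(Z_1)=1$. By symmetry, each $Z_i$ has density $w$ given $A$, relative to its unconditional law. Jensen's inequality and independence give
$$m\,\mathbb E\,\eta(R/r)=\mathbb E\Bigl[\ln\prod_i w(Z_i)\Bigm|A\Bigr]\le\ln\mathbb E\Bigl[\prod_i w(Z_i)\Bigm|A\Bigr]\le\ln\frac1r.\qquad∎$$

For $0<\theta\le1/e$, define the potential
$$\psi_\theta(r)=\int_0^r\min\{1,\max\{0,\ln(z/\theta)\}\}\,dz .$$
It is nonnegative, convex in $r$, nonincreasing in $\theta$, and zero on $[0,\theta]$. It equals $r-(e-1)\theta$ for $r\ge e\theta$. By convexity,
$$r\le\psi_\theta(r)+(e-1)\theta\qquad\text{for all }r\ge0.\tag{2}$$

**Lemma 3.4.** *In the setting of Lemma 3.3, with $r=0$ allowed,*
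$$\mathbb E\,\psi_\theta(R)\le\psi_\theta(r)+\frac{e\,\theta\ln(1/\theta)}{m}.$$

*Proof.* The case $r=0$ is trivial. For $r>0$, put
$$\Delta(r',r)=\psi_\theta(r')-\psi_\theta(r)-\psi_\theta'(r)(r'-r)=\int_r^{r'}(r'-z)\psi_\theta''(z)\,dz .$$
Since $\mathbb ER=r$, we must bound $\mathbb E\Delta(R,r)$. The second derivative is $1/z$ on $(\theta,e\theta)$ and zero elsewhere. Replacing it by $1/z$ everywhere gives $\Delta(r',r)\le r\,\eta(r'/r)$.

Suppose $r\le e\theta$. Lemma 3.3 gives $\mathbb E\Delta(R,r)\le r\ln(1/r)/m$. Moreover $r\ln(1/r)\le e\theta\ln(1/\theta)$. For $r\le\theta$ this holds because $r\ln(1/r)$ increases on $(0,1/e]$, and for $r\ge\theta$ it holds factor by factor.

Suppose $r>e\theta$. Then $\Delta(r',r)=0$ for $r'\ge e\theta$. For $r'<e\theta$,
$$\Delta(r',r)=\Delta(r',e\theta)\le e\theta\,\eta\bigl(r'/(e\theta)\bigr)\le e\theta\,\eta(r'/r).$$
Lemma 3.3 now gives $\mathbb E\Delta(R,r)\le e\theta\ln(1/r)/m\le e\theta\ln(1/\theta)/m$. ∎

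The next theorem is the core of the upper bound. It applies to any conditionally valid sample size formula, whether or not the formula uses counts.

**Theorem 3.5** (The earliest deadline). *Let $1\le m_0\le m_1\le\infty$ with $m_0$ an integer, and let $\theta(m)\in(0,1/e]$ be nonincreasing for $m\ge m_0$. Suppose each $M_s$ is $\mathcal F_s$-measurable and is either $\infty$ or an integer in $[m_0,m_1]$. Suppose also that $\Pr(A_{s+m}\mid\mathcal F_s)\le\theta(m)$ on $\{M_s=m\}$ for each finite $m$. Then $d=\min_s(s+M_s)$ satisfies*
$$\Pr(d<\infty\text{ and }A_d)\le(e-1)\theta(m_0)+e\sum_{m=m_0+2}^{m_1}\frac{\theta(m)\ln(1/\theta(m))}{m}.$$

*Proof.* Let $s_0$ be the first time at which $M_s$ is finite. If there is none, then $d=\infty$. Condition on the value of $s_0$ and on the first $s_0$ examples. For $s\ge s_0$, let $d_s=\min_{j\le s}(j+M_j)$ and $G_s=d_s-s$. Then
$$G_{s+1}=\min\{G_s-1,\,M_{s+1}\}.$$

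Let $\sigma$ be the first $s\ge s_0$ with $G_s\le m_0+1$. This is a bounded stopping time, and $G_\sigma\ge m_0$. Every later proposal is at least $\sigma+1+m_0\ge d_\sigma$, so $d=d_\sigma$. The values $G_s$ for $s_0\le s<\sigma$ are distinct integers in $[m_0+2,m_1]$.

For $s_0\le s\le\sigma$, put
$$R_s=\Pr(A_{d_s}\mid\mathcal F_s),\qquad \Psi_s=\psi_{\theta(G_s)}(R_s).$$
The hypothesis gives $\Psi_{s_0}=0$. For $s<\sigma$, let $R'=\Pr(A_{d_s}\mid\mathcal F_{s+1})$. We claim that $\Psi_{s+1}\le\psi_{\theta(G_s)}(R')$.

- If the deadline stays, then $R_{s+1}=R'$ and $\theta(G_{s+1})\ge\theta(G_s)$.
- If it moves, then $G_{s+1}=M_{s+1}$. Hence $R_{s+1}\le\theta(G_{s+1})$ and $\Psi_{s+1}=0$.

Given $\mathcal F_s$, the event $A_{d_s}$ is a permutation-invariant function of the next $G_s$ examples. Lemma 3.4 therefore gives, on $\{s<\sigma\}$,
$$\mathbb E[\Psi_{s+1}\mid\mathcal F_s]\le\Psi_s+\frac{e\,\theta(G_s)\ln(1/\theta(G_s))}{G_s}.$$
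Sum up to $\sigma$. Since the $G_s$ are distinct, $\mathbb E\Psi_\sigma$ is at most the second term of the claimed bound. Finally, (2) gives $\Pr(A_d)=\mathbb ER_\sigma\le\mathbb E\Psi_\sigma+(e-1)\theta(m_0)$. ∎

**Theorem 3.6** (P2). *The probability that Ratchet stops while a bad program is still consistent is at most $(2e-1)I_N(\varphi)<5I_N(\varphi)$, whenever $I_N(\varphi)$ is finite.*

*Proof.* Let $y(u)$, for $u\ge\varphi(0)$, be the inverse of $y\mapsto y+\varphi(y)$. Put $x(u)=\varphi(y(u))$. Both functions are nondecreasing and $x(u)+y(u)=u$. They are therefore Lipschitz, with $x'+y'=1$ almost everywhere.

Take $\theta(m)=e^{-x(\lambda m)}$, $m_0=m_\varphi(1)$ and $m_1=m_\varphi(N)$. Let $M_s=m_\varphi(V_s)$ if $V_s\ge1$, and $M_s=\infty$ if $V_s=0$. If $M_s=m<\infty$, then $\ln V_s\le y(\lambda m)$. Theorem 3.1 gives
$$\Pr(A_{s+m}\mid\mathcal F_s)\le e^{y(\lambda m)-\lambda m}=\theta(m),$$
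so Theorem 3.5 applies. If Ratchet stops with a bad program still consistent, it has seen no zero count. It has then stopped at $d$, and $A_d$ holds.

It remains to bound the sum. The function $F(u)=x(u)e^{-x(u)}/u$ is nonincreasing because $x\ge1$. The $m$-th term of the sum is
$$\lambda F(\lambda m)\le\int_{\lambda(m-2)}^{\lambda(m-1)}F(u)\,du .$$
For $m_0+2\le m\le m_1$, these intervals lie in $[\varphi(0),Y+\varphi(Y)]$. Since $F\le e^{-x}$, the sum is at most
$$\int_{\varphi(0)}^{Y+\varphi(Y)}F\cdot(y'+x')\,du\le\int_0^Y\frac{\varphi(y)e^{-\varphi(y)}}{y+\varphi(y)}\,dy+\int_{\varphi(0)}^\infty e^{-x}\,dx=I_N(\varphi).$$
Also $\theta(m_0)\le e^{-\varphi(0)}\le I_N(\varphi)$. ∎

**Theorem 3.7** (P3). *With either of the following penalties, Ratchet is an $(\epsilon,\delta)$-synthesizer.*

*(a) Let $N<\infty$ and $\varphi\equiv L+\Gamma+3$. On every $Q$, it reads at most $\omega_L(Q)+\lceil(\Gamma+3)/\lambda\rceil$ examples.*

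*(b) Let $N\le\infty$, $b=L+\ln L+4$, and $\varphi(y)=b+2\ln(1+\ln(1+y/b))$. On every $Q$, the number of examples it reads is at most*
$$\omega_L(Q)+\left\lceil\frac{\ln L+4+2\ln\bigl(1+\ln(1+\lambda\,\omega_L(Q))\bigr)}{\lambda}\right\rceil .$$

*Proof.* Both sample bounds follow from Theorem 3.2 by evaluating $\omega_\varphi$ at the $s$ that attains $\omega_L(Q)$. For (b), note that $\ln V_s\le\lambda\omega_L(Q)$ at that $s$. By Theorem 3.6, it remains to check that $I_N(\varphi)\le\delta/5$.

(a) For a constant penalty $x$,
$$I_N(x)=e^{-x}K(x),\qquad K(x)=1+x\ln(1+Y/x).$$
The function $K(x)$ is nondecreasing and $K(x)/x$ is nonincreasing. Put $x^*=L+\Gamma=L+\ln K(\ell)$. Since $\ell=L+\ln K(1)$ and $K(1)\le K(\ell)\le\ell K(1)$,
$$\ell\le x^*\le\ell+\ln\ell.\tag{3}$$
Therefore
$$I_N(x^*+3)=\delta e^{-3}\frac{K(x^*+3)}{K(\ell)}\le\delta e^{-3}\,\frac{\ell+\ln\ell+3}{\ell}\le4e^{-3}\delta<\frac\delta5 .$$

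(b) Use $y+\varphi(y)\ge y+b$ and substitute $w=\ln(1+y/b)$:
$$I_N(\varphi)\le e^{-b}\Bigl(1+\int_0^\infty\frac{b+2\ln(1+w)}{(1+w)^2}\,dw\Bigr)=e^{-b}(b+3)\le8e^{-4}\delta<\frac\delta5.\qquad∎$$

When both $L$ and $\lambda\omega_L$ are small, the constants in Theorem 3.7 matter. The following variant improves the factor 2 in that range too. Its proof adapts the power calibrator of Dawid et al. [5], in the form of an Azéma–Yor process [7].

**Theorem 3.8.** *Let $\rho>1$ satisfy $\rho\,\delta^{\rho-1}<\rho-1$. For $V_s\ge1$, replace Ratchet's proposal $s+m_\varphi(V_s)$ by $\lceil\rho(s+(\ln V_s+L)/\lambda)\rceil$. The result is an $(\epsilon,\delta)$-synthesizer that reads at most $\lceil\rho\,\omega_L(Q)\rceil$ examples.*

*Proof.* The sample bound is immediate. For the guarantee, replace zero counts by 1, which changes no run that returns a program. Condition on the history up to the first finite count.

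Let $U_s=\min_{j\le s}(\lambda j+\ln V_j)\ge0$. Let $X_s$ be $e^{\lambda s}$ times the number of bad programs in $H_s$. This is a supermartingale. Put
$$\Phi_s=e^{-\rho U_s}X_s-\int_{U_s}^\infty\rho e^{-(\rho-1)v}\,dv .$$
Initially $X_s\le e^{U_s}$, so $\Phi_s\le0$. Whenever $U_{s+1}<U_s$, we have $X_{s+1}\le e^{U_{s+1}}$, and hence
$$X_{s+1}\bigl(e^{-\rho U_{s+1}}-e^{-\rho U_s}\bigr)\le\int_{U_{s+1}}^{U_s}\rho e^{-(\rho-1)v}\,dv .$$
Thus $\Phi_{s+1}-\Phi_s\le e^{-\rho U_s}(X_{s+1}-X_s)$ in all cases, and $\Phi$ is a supermartingale.

The rule stops at a bounded stopping time $n$, so $\mathbb E[e^{-\rho U_n}X_n]\le\rho/(\rho-1)$. If a bad program remains, then $X_n\ge e^{\lambda n}\ge e^{\rho(U_n+L)}$. By Markov's inequality, this has probability at most $\delta^\rho\rho/(\rho-1)<\delta$. ∎

## 4 Optimality of Ratchet

In this section $\epsilon\le1/2$, so $\lambda\le\ln2$. Counts are exact: $V_s=|H_s|$.

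**Definition 4.1.** A synthesizer *meets* a bound $b(Q)$ if, on every sequence $Q$ consistent with some program of $H$, it returns a program of $H$ after at most $b(Q)$ examples.

The synthesizer may be randomized, in which case we require this almost surely. It may use $H$ and the examples in any way.

**Theorem 4.2** (P4). *Suppose $I_N(\varphi)>10^8\delta$. There are a finite $H$ with $|H|\le N$, a target and a distribution for which every synthesizer meeting $\omega_\varphi$ returns a bad program with probability greater than $\delta$.*

The hard space consists of families of programs that dominate the count one after another. Each family gets its own chance to outlast a deadline, and $I_N(\varphi)$ measures the sum of these chances.

*Proof.* By monotone convergence we may assume $N<\infty$.

**Step 1: Reduction.** Let $E$ be the event that $H_n\ne\varnothing$ for $n=\omega_\varphi(Q)$. On $E$, form $Q'$ by following the first $n$ examples with endless copies of the first one. Then $Q'$ is consistent with a program, and $\omega_\varphi(Q')\le n$. The synthesizer must return a program within $n$ examples on $Q'$, and hence also on $Q$. If all programs are bad, it fails on $E$.

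It suffices to find an instance with finitely many inputs such that all programs have error exactly $\epsilon$, all of them err on some common input, and $\Pr(E)>\delta$. Indeed, $E$ depends only on the first $m_\varphi(N)$ examples, so its probability is continuous in $\mathcal D$. Mixing in a small mass on the common input makes all programs bad and keeps $\Pr(E)>\delta$.

A single program of error $\epsilon$ gives $\Pr(E)=e^{-\lambda m_\varphi(1)}\ge e^{-\varphi(0)}/2$. We may therefore assume $e^{-\varphi(0)}\le2\delta$.

**Step 2: Levels.** Define $0=y_0<y_1<\cdots$ by
$$\int_{y_{i-1}}^{y_i}\frac{\varphi(y)}{y+\varphi(y)}\,dy=103.\tag{4}$$
The integrand lies between $1/(y+1)$ and $1$. These points therefore exist, and $y_i-y_{i-1}\ge103$. Put $x_i=\varphi(y_i)$, and let $J$ be the largest index with $y_J\le Y$. Monotonicity of $\varphi$ gives
$$I_N(\varphi)\le104\,e^{-\varphi(0)}+103\sum_{i=1}^Je^{-x_i}.$$
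Hence $\sum_{i=1}^Je^{-x_i}>2e^{12}\delta$.

For $1\le i\le J$, define
$$v_i=y_J-(J-i),\qquad \tau_i=v_i-y_i\ge0,\qquad \xi_i=x_i+10,\qquad \kappa_i=\frac{\xi_i}{y_i+x_i}\in(0,1),$$
$$s_i=\lceil\tau_i/\lambda\rceil,\qquad d_i=s_i+\lceil(y_i+x_i)/\lambda\rceil,$$
$$C_i=\lceil e^{\kappa_i\tau_i}\rceil,\qquad B_i=\lceil3e^{(1-\kappa_i)\lambda d_i}\rceil,\qquad p_i=C_ie^{-\kappa_i\lambda d_i}.$$
We will use
$$\tau_i\le\lambda s_i\le\tau_i+1,\qquad v_i+x_i\le\lambda d_i\le v_i+x_i+2,\qquad (1-\kappa_i)(y_i+x_i)=y_i-10.$$
These give $e^{-x_i-12}\le p_i\le2e^{-\xi_i}<10^{-4}$. In particular $\sum_ip_i>2\delta$. Keep a subset of the indices whose sum $\bar p=\sum p_i$ lies in $[2\delta,0.67]$. From now on, indices range over this subset and keep their original values.

**Step 3: The instance.** Inputs are vectors of independent bits, and the target is constantly $0$. Family $i$ has $C_i$ clusters of $B_i$ programs each. Member $b$ of cluster $c$ computes $\alpha_{i,c}\vee\beta_{i,c,b}$, where
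$$\Pr(\alpha_{i,c}=0)=e^{-\kappa_i\lambda},\qquad\Pr(\beta_{i,c,b}=0)=e^{-(1-\kappa_i)\lambda}.$$
Every program has error $1-e^{-\lambda}=\epsilon$ and errs on the all-ones input.

Family $i$ has $C_iB_i\le8e^2e^{v_i-10}$ programs. Summing a geometric series,
$$\sum_{j\le i}C_jB_j\le94\,e^{v_i-10}.\tag{5}$$
Since $v_i\le y_J\le Y$, we get $|H|\le N$.

We use the following notation.

- $S_i$ is the event that family $i$ meets $H_{d_i}$.
- $W_i$ is the number of programs of families $j\le i$ in $H_{s_i}$.
- $O_i$ is the event that no family $j>i$ meets $H_{s_i}$.

Put $E_i=S_i\cap\{W_i\le e^{y_i}\}\cap O_i$. On $E_i$ we have $1\le V_{s_i}\le e^{y_i}$. Hence $\omega_\varphi(Q)\le d_i$, while $H_{d_i}\neq\varnothing$, so $E_i\subseteq E$. For $j>i$ we have $d_j\ge s_i$, so $S_j$ excludes $O_i$. The events $E_i$ are therefore disjoint.

**Step 4: Family $i$ survives while the count is small.** The clusters of family $i$ are independent. Each meets $H_{d_i}$ with probability at least $(1-e^{-3})e^{-\kappa_i\lambda d_i}$, by the choice of $B_i$. Thus
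$$\Pr(S_i)\ge1-e^{-0.95p_i}\ge0.94\,p_i .$$

The event $S_i$ requires some $\alpha_{i,c}$ to vanish on the first $d_i$ examples. The probabilities of these $C_i$ events sum to $p_i$. Condition on one of them. Cluster $c$ then contributes
$$B_ie^{-(1-\kappa_i)\lambda s_i}\le4e^{(1-\kappa_i)(y_i+x_i+1)}\le11\,e^{y_i-10}$$
to the expectation of $W_i$. The other clusters are unaffected, and by (5) they contribute at most $94e^{v_i-10-\lambda s_i}\le94e^{y_i-10}$. Markov's inequality gives $\Pr(S_i,\,W_i>e^{y_i})\le105e^{-10}p_i$. Therefore
$$\Pr(S_i,\,W_i\le e^{y_i})\ge0.9\,p_i.\tag{6}$$

**Step 5: The families $j>i$ have disappeared.** Fix $j>i$ and put $h=j-i$. Let $q_{ij}$ be the probability that family $j$ meets $H_{s_i}$. Then
$$q_{ij}\le C_je^{-\kappa_j\lambda s_i}=p_j\exp\bigl(\kappa_j\lambda(d_j-s_i)\bigr).$$
We have
$$\lambda(d_j-s_i)\le y_i+x_j+h+2\le(y_i+x_j)e^{3h/x_j}.$$
Since $\varphi\le x_j$ on $[y_i,y_j]$, equation (4) gives $103h\le x_j\ln\frac{y_j+x_j}{y_i+x_j}$. With $w=10\sqrt h$, these two estimates yield
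$$\kappa_j\lambda(d_j-s_i)\le\xi_je^{-100h/x_j}\le\xi_je^{-w^2/\xi_j}.$$

If $\xi_j\le w$, the last expression is at most $we^{-w}\le10e^{-10}$, so $q_{ij}\le1.01p_j$.

If $\xi_j>w$, use $p_j\le2e^{-\xi_j}$ and the fact that $\xi(1-e^{-w^2/\xi})$ increases in $\xi$. They give $q_{ij}\le2e^{-w(1-e^{-w})}\le3e^{-w}$.

Since $\sum_{h\ge1}3e^{-10\sqrt h}<0.001$, a union bound gives
$$\Pr(O_i)\ge0.999-1.01\sum_{j>i}p_j.\tag{7}$$

**Step 6: Summation.** The event $O_i$ depends on different bits from $S_i$ and $W_i$, so it is independent of them. By (6), (7), disjointness, and $\sum_{i<j}p_ip_j\le\bar p^2/2$,
$$\Pr(E)\ge0.9\,\bar p\,(0.999-0.505\,\bar p)\ge0.9\cdot2\delta\cdot0.66>\delta.\qquad∎$$

We can now answer RQ2.

**Corollary 4.3** (The optimal overhead). *For $N<\infty$, let $r^*$ be the least integer $r\ge0$ such that every $H$ with $|H|\le N$ has an $(\epsilon,\delta)$-synthesizer meeting $\omega_L+r$. Then*
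$$\frac{\Gamma-22}{\lambda}\le r^*\le\left\lceil\frac{\Gamma+3}{\lambda}\right\rceil .$$

*Proof.* The upper bound is Theorem 3.7(a). For the lower bound, put $x=L+\lambda r^*$. On sequences consistent with a program, $\omega_L+r^*=\omega_x$. Theorem 4.2 therefore gives $I_N(x)\le10^8\delta$.

By (3), $I_N(x^*)=\delta K(x^*)/K(\ell)\ge\delta$. If $z=x^*-x$ is positive, then
$$\delta\le I_N(x^*)\le e^{-z}\frac{x^*}{x}I_N(x)\le(1+z)e^{-z}\,10^8\delta .$$
This forces $z<22$. ∎

*Remark.* With batch size 1, a constant stopping function makes SynGuar end its sampling phase at any prescribed $s\ge1$. Since $1/\epsilon\le1/\lambda+1$, it follows that $\omega\le\omega_L+Y+L+2$. So when $\epsilon(Y+L)\le1$, the optimal overhead against $\omega$ itself is also $(\Gamma+O(1))/\lambda$.

**Corollary 4.4** (Guarantees independent of $|H|$).

*(a) Fix $\epsilon$, $\delta$ and a penalty $\varphi$. There is a constant $c\ge0$ such that every finite $H$ has an $(\epsilon,\delta)$-synthesizer meeting $\omega_{\varphi+c}$ if and only if $I_\infty(\varphi)<\infty$. If $\varphi(y)=\ln\ln y+a\ln\ln\ln y$ for large $y$, this holds exactly when $a>2$.*

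*(b) Let $\rho^*$ be the infimum of the $\rho\ge1$ such that every finite $H$ has an $(\epsilon,\delta)$-synthesizer meeting $\lceil\rho\,\omega_L\rceil$. As $\delta\to0$, uniformly in $\epsilon$,*
$$\rho^*=1+\frac{\ln L-\ln\ln L+O(1)}{L}.$$

*Proof.* (a) We have $e^{-c}I_\infty(\varphi)\le I_\infty(\varphi+c)\le(1+c)e^{-c}I_\infty(\varphi)$. Apply Theorems 3.6 and 4.2. In the example, the substitution $w=\ln\ln y$ reduces the test to the convergence of $\int^\infty w^{1-a}\,dw$.

(b) For large $L$, the value $\rho=1+(\ln L-\ln\ln L+1)/L$ has $\delta^{\rho-1}=(\ln L)/(eL)$, so it satisfies the condition of Theorem 3.8.

Conversely, take $N=\lceil e^{L/\ln L}\rceil$. For large $L$ we have $Y\le\ell$, so $\Gamma\ge\ln(1+Y\ln2)\ge\ln L-\ln\ln L-O(1)$. Since $\lambda\omega_L\le Y+L+1$, a ratio $\rho$ gives $\lambda r^*\le(\rho-1)(Y+L+1)+1$. Apply Corollary 4.3, using $Y+L+1=L(1+O(1/\ln L))$. ∎

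## 5 Evaluation

Ratchet needs only the operations that Wang et al. implemented for the PROSE and STUN engines: updating the consistent set and bounding its size. We have run no experiments. The numbers below are computed from the formulas.

**Worst-case ratio.** Theorem 3.8 gives the following factors, up to rounding to a whole example.

| $\delta$ | $1/3$ | $0.1$ | $0.02$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|---|
| SynGuar | 2 | 2 | 2 | 2 | 2 |
| Theorem 3.8 | 1.8 | 1.5 | 1.35 | 1.24 | 1.15 |

**Individual sequences.** Take $\epsilon=0.05$ and $\delta=0.02$, as in [1]. If the count stays at $N=10^{42}$, then $\omega_L=1962$. SynGuar reads about 3870 examples, and Theorem 3.7(a) reads 2076.

The new rules are not cheaper on every sequence. In the running example of [1], the count falls to 18 within 12 examples. SynGuar reads 149 examples there, and Theorem 3.8 may read 196. The two approaches can be combined. Run SynGuar with $\lceil(\ln2)/\epsilon\rceil$ extra validation examples, run Ratchet with $\delta/2$ on the same sequence, and stop when either does. By a union bound this is an $(\epsilon,\delta)$-synthesizer. It satisfies P3 with $\delta/2$, and at these parameters it never reads more than 14 examples beyond SynGuar.

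**Scope of the lower bound.** The constants $10^8$ and $22$ are not optimized, so the lower bound is informative only asymptotically. Its target lies outside $H$, as the model of [1] permits. We do not claim it for synthesizers that are promised $t\in H$.

## 6 Related Work

The closest work is SynGuar [1]. The model, the use of running counts and the benchmark $\omega$ all come from that paper. Ji et al. [8] obtain generalization in synthesis through Occam solvers, which control the size of the returned program. Schuurmans and Greiner [9] developed sequential stopping rules for PAC learning and bounded their worst-case expected sample size. Our bounds hold on each sequence, relative to that sequence's own optimum.

Recounting the consistent programs is similar to updating a PAC-Bayes prior. Time-uniform bounds, such as those of Chugg, Wang and Ramdas [4] and of Li and Long [10], allow optional stopping with a fixed prior. Changes of prior are handled in [4, Section 6.5] by a union bound. Recursive PAC-Bayes [11] likewise takes a union bound over its stages. Theorem 3.5 allows a change after every example in the setting of consistent programs.

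Dawid et al. [5] characterize how the running maximum of a general test martingale must be discounted. Theorem 3.8 is an application of their idea. Their argument does not use exchangeability, which is the source of the extra logarithm in Theorem 3.7. The entropy inequality through which we use exchangeability is classical [6]. To our knowledge, the potential argument for moving deadlines and the construction in Theorem 4.2 are new.

Our integral criterion resembles the Kolmogorov–Petrovsky–Erdős test for the law of the iterated logarithm [12], with the remaining time in place of the elapsed time. The effect of recalculating a sample size on error rates is also studied in clinical trials [13]. Kontorovich and Larsen [14] prove that an iterated logarithm is necessary in a different problem, uniformity over risk levels for halfspaces.

## 7 Conclusion

A PBE synthesizer can recompute its sample size after every example and stop at the earliest deadline. One integral determines the worst-case failure probability of this rule up to constant factors. As a result, the factor 2 in SynGuar's sample complexity can be replaced by an additive term that is triply logarithmic in the number of programs. Against the benchmark $\omega_L$, no synthesizer can reduce that term by more than $O(1/\epsilon)$.
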